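\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ot}{\tilde O}
\newcommand{\ep}{\epsilon}
\newcommand{\FEAS}{\mathrm{FEAS}}

\title{\bf High-Precision Feasibility Testing for Real-Time Stochastic Processing Networks Is PSPACE-Complete with Three Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a real-time Stochastic Processing Network (SPN), each job occupies a set of resources while it runs, has an exponential processing time, and expires at the end of its frame. Every task demands a certain rate of on-time completions. Hou and Singh characterized the feasible demands for one resource, and reduced a class of two-resource systems to single-resource ones.

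In this paper, we determine for how many resources such results can be expected. We consider testing feasibility up to a tolerance, with all numbers, including the tolerance, written in binary. The test takes polynomial time for every two-resource system in which each task generates a job in every frame. With three resources, the same problem is PSPACE-complete under Turing reductions. Consequently, unless P${}={}$PSPACE, no polynomial-time method reduces three resources to one, exactly or with exponentially small error. Moreover, unless PSPACE equals the counting hierarchy, policies that run a polynomial-size circuit in each frame cannot be feasibility-optimal to that precision.
\end{abstract}

\section{Introduction}

Stochastic Processing Networks \cite{Har} describe systems in which one job may hold several resources at once. Hou and Singh \cite{HS} added deadlines to this model, following the theory of real-time wireless networks of Hou, Borkar, and Kumar \cite{HBK}. For one resource, they described feasibility by linear inequalities and showed that the Largest Debt First policy is feasibility-optimal. They then treated two resources, where each resource has one private task and all other tasks need both. Their method replaces such a system by an equivalent single-resource system, and it yields both a feasibility condition and an optimal policy, Largest Total Debt First. It is natural to ask whether a more elaborate reduction handles any fixed number of resources.

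Later work on related models, such as Du and de Veciana \cite{DV} and Tsanikidis and Ghaderi \cite{TG}, gives optimality conditions and efficiency ratios for particular policies. The failure of a particular policy, however, does not exclude a better policy or a better feasibility test.

There are also complexity bounds for other stochastic control problems. Papadimitriou \cite{Pap} proved PSPACE-hardness for scheduling with precedence constraints, and Papadimitriou and Tsitsiklis \cite{PT} proved EXP-completeness for closed queueing networks. Dean, Goemans, and Vondr\'ak \cite{DGV} and Haase and Kiefer \cite{HK} proved PSPACE-hardness for stochastic packing and budget problems with discrete distributions. For non-preemptive scheduling of independent jobs with two-point distributions, Moseley, Pruhs, Uetz, and Zhou \cite{MPUZ} proved \#P-hardness, and Hwang \cite{Hw} proved it for two machines. These proofs rely on precedence constraints, routing, or specially chosen distributions. A real-time SPN offers none of these, since its jobs are independent, memoryless, and preemptible. We know of no earlier hardness result for it with a fixed number of resources.

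In this paper, we show that the boundary lies between two resources and three. We assume that each task generates a job in every frame, and we test feasibility up to a tolerance given in binary. We first show that this takes polynomial time with two resources, for any number of private tasks. We then prove our main result: with three resources, the problem is PSPACE-complete under polynomial-time Turing reductions. The hard instances use exponentially small tolerances, so the result does not exclude approximations with polynomially small error.

The proof makes the scheduler play a game in which the mean sizes of the completed jobs must add up to a target. Games of this kind underlie \cite{DGV,HK}. The difficulty is to reward an exact sum, and to enforce the rules, using only exponential jobs. If the target is missed by $\xi$, our system offers a choice between rewards proportional to $\frac34\xi^2$ and $\frac18\xi^2+h$. On a lattice, and for small $h$, the better of the two is $\frac34\xi^2$ plus a prize $h$ at $\xi=0$. The quadratic term contributes the same amount under all legal moves once the weights are suitably chosen, and it then makes all illegal moves unprofitable.

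Section \ref{s:model} describes the model. Section \ref{s:two} gives the upper bounds. Section \ref{s:con} constructs the three-resource systems, and Section \ref{s:hard} proves that they are hard. Section \ref{s:lim} derives the limits on reductions and policies, and Section \ref{s:end} concludes.

\section{System Model}\label{s:model}

We use the model of \cite{HS}. Each task $n$ in a finite set $N$ has a nonempty set $L(n)$ of resources. Jobs may run together only if their resource sets are disjoint. Time consists of frames of length $T$. As in the two-resource part of \cite{HS}, each task generates one job at the start of every frame, and unfinished jobs are discarded when the frame ends. Processing times are independent, exponential with rate $\lambda_n$, and revealed only by completion. Policies may preempt and randomize.

\begin{definition}
The \emph{timely-throughput} of a task is the lower limit of its average number of completed jobs per frame. A vector $q\ge0$ is \emph{feasible} if some policy almost surely gives each task $n$ a timely-throughput of at least $q_n$. We denote the set of feasible vectors by $\Q$.
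\end{definition}

The boundary of $\Q$ involves irrational numbers even for one task, so we allow a tolerance. Any exact feasibility test solves the following problem.

\begin{definition}
An input of $\FEAS(k)$ is a system with at most $k$ resources, a vector $q\ge0$, and a tolerance $\delta>0$. All numbers are rational and written in binary. The output must be a true statement, either ``$q$ is feasible'' or ``$q+\delta\mathbf 1$ is infeasible.''
\end{definition}

We study $\Q$ through a single frame. Given weights $d_n\ge0$, let job $n$ earn reward at rate $d_n$ while it is processed, and let $\gamma_n$ be the time for which it is processed. The \emph{value} $V(d)$ is the supremum of $E\sum_nd_n\gamma_n$ over policies for one frame.

\begin{lemma}\label{l:value}
We have $V(d)=\max_{q\in\Q}\sum_nd_nq_n/\lambda_n$. Moreover, $\FEAS(k)$ is polynomial-time Turing equivalent to computing $V(d)$ for systems with at most $k$ resources, within an additive error given in binary.
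\end{lemma}
\begin{proof}
Job $n$ is completed with probability $\lambda_nE\gamma_n$. The vectors of these probabilities form a convex set. By the strong law for martingales, the average completion vector of any policy approaches this set. Conversely, any point of its closure is attained by using in frame $t$ a policy whose vector is within $1/t$ of that point. Hence $\Q$ consists of the nonnegative vectors dominated by a point of the closure. This proves the formula.

The convex body $\Q$ lies in $[0,1]^N$. It contains the box with sides $\lambda_nT/(|N|(1+\lambda_nT))$, since each frame can be given to one random task. For a convex body with known inner and outer balls, approximate maximization of linear functions is polynomial-time Turing equivalent to \emph{weak membership} \cite[Sections 4.3 and 4.4]{GLS}. The latter asks us to assert either that a point $y$ is within $\delta$ of the body, or that the $\delta$-ball about $y$ is not contained in it.

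Since $\Q$ is closed downward, negative coefficients of a linear function may be replaced by zero. A call to $\FEAS(k)$ at $y\ge0$ with tolerance $\delta/|N|$ decides weak membership. A weak membership call at $q+\frac\delta2\mathbf 1$ with radius $\delta/2$ solves $\FEAS(k)$.
\end{proof}

Within a frame, the state is the set $S$ of unfinished jobs and the time $r$ that is left. The \emph{drift} of a function $f(S,r)$ while the set $I$ is processed is
\begin{equation}\label{e:drift}
-\partial_rf(S,r)+\sum_{n\in I}\big[d_n+\lambda_n\nabla_nf\big],\qquad \nabla_nf:=f(S\setminus\{n\},r)-f(S,r).
\end{equation}
By Dynkin's formula, the expected integral of the drift up to a stopping time equals the expected reward plus the expected change in $f$. The optimal reward-to-go is the function that vanishes at $r=0$ and has maximum drift zero \cite{Mil}.

We also use the following identity. Let $X$ be a sum of independent processing times that includes that of job $n$, and let $X'$ be the sum without it. For $a\ge0$,
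\begin{equation}\label{e:index}
1+\lambda_nE[\min(a,X')-\min(a,X)]=\Pr(X>a).
\end{equation}
Indeed, given $X'$, both sides equal $e^{-\lambda_n(a-X')^+}$.

\section{Feasibility Tests for Two-Resource and General Systems}\label{s:two}

In this section, we prove the upper bounds. We write $D=\sum_nd_n$ and $\Lambda=\sum_n\lambda_n$. The concavity argument for two resources is of the kind used for greedy flows in series-parallel networks \cite{BBT}.

\begin{theorem}\label{t:upper}
$\FEAS(k)$ is solvable in polynomial space for every $k$, and $\FEAS(2)$ is solvable in polynomial time.
\end{theorem}
\begin{proof}
By Lemma \ref{l:value}, it suffices to approximate $V(d)$. Take $\Delta=2^{-b}T\le1/\Lambda$, start from $f_0=0$, and iterate
\[
f_{t+1}(S)=f_t(S)+\Delta\max_I\sum_{n\in I}\big[d_n+\lambda_n\nabla_nf_t\big],
\]
rounding to multiples of $\Delta^2$. Before rounding, this map is nonexpansive in the maximum norm. The true reward-to-go is $D$-Lipschitz in $r$, so each step adds an error of at most $(\Lambda D+1)\Delta^2$. The total error is at most $(\Lambda D+1)T\Delta$, and a polynomially large $b$ suffices. To compute $f_t(S)$, we keep only the current iterate for $S$, and recompute the values for $S\setminus\{n\}$ whenever they are needed. The recursion has depth at most $|N|$, so it uses polynomial space.

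With two resources, jobs belong to three classes: resource 1 only, resource 2 only, and both. Fix the processing times. Let $F_1(t)$, $F_2(t)$, $F_{12}(t)$ be the largest rewards that the classes can earn in time $t$. Each is concave and is attained by processing in order of decreasing weight. No schedule earns more than
\[
\max_{0\le t\le T}\big[F_{12}(t)+(F_1+F_2)(T-t)\big].
\]
Consider the rule that runs either the heaviest unfinished job of the third class, or the heaviest unfinished jobs of the first two, whichever has the larger total weight. It always follows the larger of the two slopes, so it attains this bound for every realization. Under this rule only $O(|N|^3)$ sets $S$ occur, and the iteration above becomes an affine map on them. We obtain its $2^b$-th power by $b$ squarings, keeping polynomially many bits.
\end{proof}

\section{A Construction with Three Resources}\label{s:con}

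We first show that one resource can be used to switch the other two on and off. We temporarily allow the rate zero, for something that never ends.

\begin{definition}
In a \emph{staged system}, tasks use only resources 2 and 3. The frame passes through stages $1,\dots,K$, whose lengths are independent exponentials with rates $\nu_k\le1$, where $\nu_K=0$. The scheduler sees the current stage $k$ and may use only the resources in a given set $L_k\subseteq\{2,3\}$.
\end{definition}

In a staged system, the drift \eqref{e:drift} has one more term: $\nu_k$ times the change in $f$ when stage $k$ ends. Let $W$ be the value of a staged system with total weight $D$ and total job rate $\Lambda$. We form an ordinary system by adding, for each stage $k$, a \emph{clock task} with rate $\nu_k$, resource set $\{1,2,3\}\setminus L_k$, and weight $M(K-k+1)$. Let $V$ be its value, and let $V_0$ be the value of the clock tasks alone.

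\begin{lemma}\label{l:clock}
If $M\ge e^TD(1+\Lambda T+T)$, then $W=V-V_0$.
\end{lemma}
\begin{proof}
Let $J$ be the set of unfinished clock jobs, and let $X_k$ be the total processing time of those with index at most $k$. Count only clock rewards, and put $U=M\sum_kE\min(r,X_k)$. Then $\partial_rU=M\sum_{k\ge\min J}\Pr(X_k>r)$. By \eqref{e:index}, processing clock job $l$ contributes $M\sum_{k\ge l}\Pr(X_k>r)$ to the drift. So the drift of $U$ is zero while job $\min J$ runs, and is at most $-Me^{-T}$ otherwise.

Running the clock jobs in order therefore earns $V_0$. It also presents the other jobs with exactly the staged system, so $V\ge V_0+W$.

For an arbitrary policy, let $\Theta$ be the time during which job $\min J$ does not run. The clock jobs earn at most $V_0-Me^{-T}E\Theta$. Some clock job is completed out of order with probability at most $E\Theta$, and the other jobs earn at most $DT$ after that. Until then, count only the other jobs' rewards, and consider the optimal reward-to-go of the staged system in stage $\min J$. It lies in $[0,DT]$ and is nondecreasing in $r$. Its drift is at most zero while job $\min J$ runs, and at most $D+\Lambda DT$ otherwise. Hence the other jobs earn at most $W+D(1+\Lambda T+T)E\Theta$, and $V\le V_0+W$.
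\end{proof}

Next, we define the game that the scheduler will play.

\begin{definition}
An \emph{exact-sum game} has menus $P_1,\dots,P_m$, each holding one or two sizes in $[1,2]$, and a target $B\in[0,2m]$. The sizes and the target are multiples of a given $\eta\in(0,1]$. Every size in $P_i$ exceeds every size in $P_{i+1}$. Round $i$ lasts an exponential time of rate 1. At each moment of it, the player works on an item of some size $p\in P_i$, which is completed at rate $1/p$. The supply of items is unlimited. The player wins if the completed sizes add up to $B$ after round $m$.
\end{definition}

Let $\pi_i(\xi)$ be the optimal winning probability in round $i$ when the amount $\xi$ is still missing. Then $\pi_{m+1}(\xi)=\mathbf 1\{\xi=0\}$, and
\begin{equation}\label{e:game}
\max_{p\in P_i}\Big[\frac{\pi_i(\xi-p)-\pi_i(\xi)}p+\pi_{i+1}(\xi)-\pi_i(\xi)\Big]=0 .
\end{equation}
The next proof combines the usual subset-sum encoding with the replacement of an adversary by chance \cite{Pap,DGV,HK}.

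\begin{lemma}\label{l:game}
Computing $\pi_1(B)$ within $4^{-m}/8$ is PSPACE-hard.
\end{lemma}
\begin{proof}
Deciding whether a quantified 3-CNF formula is true is PSPACE-complete \cite{SM}. We may assume that every variable occurs, and that no clause repeats a variable. Let $k$ be the number of variables plus the number of clauses.

We write integers in base $2k+4$. From the most significant end, there is a digit for each variable in quantifier order, then a guard digit for each clause, and then a count digit for each clause. Each literal gives an integer with 1 in the digit of its variable and in the count digits of the clauses containing it. Each clause gives three slack integers, with 1 in its guard digit and 0, 1, or 2 in its count digit. The integer $b$ has 3 in all count digits and 1 elsewhere. A sum of $k$ literal or slack integers has no carries. It equals $b$ exactly when it consists of a satisfying assignment and the slack integers determined by that assignment.

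The two integers of an existential variable share one round. Every other literal or slack integer has a round of its own. We order the rounds by decreasing integers, so the variables come first, in quantifier order. Note that $k\le m$. Let $a_{\max}$ be the largest of all the integers, including $b$, and let $\eta=1/(8m4^ma_{\max})$. We give the integer $a$ the size $1+\eta a$, and set $B=k+\eta b$. The player then wins exactly when $k$ items are completed and their integers add up to $b$.

Changing all completion rates to 1 changes the winning probability by at most $m\eta a_{\max}=4^{-m}/8$. After this change, the numbers of completions in the rounds do not depend on the player. Each vector of these numbers with total $k$ has probability $2^{-m-k}$. By \eqref{e:game}, with rates 1, some optimal strategy is a deterministic function of $(i,\xi)$. It sets each existential variable as a function of the earlier variables. It wins on one vector for each assignment of the $u$ universal variables that it answers successfully. The optimal probability is therefore $2^{u-m-k}$ if the formula is true, and is smaller by at least $2^{-m-k}\ge4^{-m}$ otherwise.
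\end{proof}

We now build a staged system from a game. Let $s\ge2m$ be an integer larger than a suitable absolute constant, and set
\[
\ep=2^{-s},\qquad \ell=s^4,\qquad T=10\ell .
\]
The notation $\Ot(\cdot)$ hides a factor bounded by a fixed polynomial in $s$. We call an event \emph{negligible} if its probability is $\Ot(\ep^2)$. The tasks are as follows.
\begin{center}
\begin{tabular}{llll}
task & resources & rate & base weight\\\hline
$s^2$ \emph{items} of each size $p$ & $\{3\}$ & $1/p$ & $\ep^{-2}$\\
the \emph{filler} & $\{3\}$ & $\ep^2$ & $\ep^{-2}$\\
the \emph{fast probe} & $\{2\}$ & $\ep/2$ & $\ep^{-1}$\\
the \emph{slow probe} & $\{2\}$ & $\ep/4$ & $\ep^{-1}$\\
the \emph{shared task} & $\{2,3\}$ & $0$ & $\ep^{-2}+\ep^{-1}-z$
\end{tabular}
\end{center}
Here $z=2\ell-x^*$, where $x^*$ is the total size of all items minus $B$. From now on, $S$ denotes the set of unfinished items. We write $x_S$ for its total size and $X_S$ for its total processing time. The amount missing from the target is $\xi=x_S-x^*$. We have $\xi\le B\le s$, and $x_S$, $x^*$, $|\xi|$ are at most $2s^3\le\ell/100$.

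The stages come in four groups, and have rate 1 unless stated otherwise.
\begin{enumerate}
\item The \emph{prologue} consists, for $i=1,\dots,m$, of \emph{item stage} $i$, with resource 3 only, followed by \emph{probe stage} $i$, with resource 2 only.
\item The \emph{pause} has no resources and has rate $\ep^2$.
\item The \emph{open stage} has both resources.
\item Finally, there are $\ell$ stages with resource 3 only, then $5\ell$ stages with resource 2 only, and a last stage of rate 0 with resource 3 only.
\end{enumerate}

The weight of a task is its base weight plus $\ep^2$ times a \emph{bonus}. To define the bonuses, let $\kappa_i=\frac18+\frac34(m-i+1)$. Cut $[1,2]$ at the midpoints of the gaps between consecutive menus. Let $c$ be the continuous function with $c(1)=0$ that has slope $-\kappa_i$ on the piece containing $P_i$. For $\alpha\in\{\frac14,\frac12\}$, let
\[
H_\alpha(\xi)=\frac{1-\alpha}{2\alpha}(\ell+\xi)^2-5\ell(\ell+\xi)+\frac{(1-\alpha)(\ell+1)+5\ell}2 .
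\]
Expanding gives
\begin{equation}\label{e:tangent}
\tfrac12\big[H_{1/4}(\xi)-H_{1/4}(0)\big]=\tfrac34\xi^2-\ell\xi,\qquad
\tfrac14\big[H_{1/2}(\xi)-H_{1/2}(0)\big]=\tfrac18\xi^2-\ell\xi .
\end{equation}
With a parameter $h\in[0,\eta^2/8]$, the bonuses are
\[
\begin{array}{ll}
z+5\ell-p/2+\ep\,c(p)&\text{for an item of size }p,\\[2pt]
\ep\big(\ell^2-\tfrac12H_{1/4}(0)\big)&\text{for the fast probe},\\[2pt]
\ep\big(\ell^2-\tfrac14H_{1/2}(0)+h\big)&\text{for the slow probe},
\end{array}
\]
and zero for the other two tasks. All weights are positive. We denote the value of this staged system by $W(h)$.

\section{Hardness of Feasibility for Systems with Three Resources}\label{s:hard}

In this section, we show that $W(h)-W(0)$ reveals $\pi_1(B)$. Subtracting the values of two nearly identical instances is a device also used in \cite{MPUZ}.

We first account for the base weights, ignoring the bonuses. Let $X_3$ be the total processing time of the unfinished items and filler, and let $X_2$ be that of the unfinished probes. Let $A_3$, $A_2$, $A_{23}$ be the amounts of time, from now until the deadline, in which exactly the indicated resources are available. Define
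\[
f^0=\ep^{-2}E\min(A_3,X_3)+\ep^{-1}E\min(A_2,X_2)+(\ep^{-2}+\ep^{-1}-z)EA_{23}.
\]
This is the reward-to-go of any policy that runs the shared job in the open stage and otherwise works whenever it can. Its drift under such a policy is zero. By \eqref{e:index}, an item or the filler contributes $\ep^{-2}\Pr(X_3>A_3)$ to the sum in \eqref{e:drift}, and a probe contributes $\ep^{-1}\Pr(X_2>A_2)$.

Outside the open stage, the drift of $f^0$ is therefore at most zero, with equality if the policy works whenever it can. In the open stage, it is zero if the shared job runs. It is
\[
u:=z-\ep^{-2}\Pr(X_3\le A_3)-\ep^{-1}\Pr(X_2\le A_2)
\]
if two jobs run, and it is at most $z-\ep^{-1}<0$ for any other action.

Let $g$ be the largest expected integral of this drift, starting in the open stage with a given set of unfinished jobs and time $r$ left. Since the open stage has mean length 1, we have $0\le g\le z$. To estimate $g$, we use the functions
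\[
u_\alpha(r)=z-E(A_3-X_S)^+-\alpha EA_2,\qquad \alpha\in\{0,\tfrac14,\tfrac12\},
\]
where $A_2$ and $A_3$ are measured from the open stage with time $r$ left.

\begin{lemma}\label{l:int}
Let $r_0=7\ell+1+\xi$. There is a number $a_0=\Ot(1)$, independent of $S$, such that the function $G(S)=a_0+\sum_{n\in S}p_n(z+5\ell-p_n/2)$, where $p_n$ is the size of item $n$, satisfies
\[
\int_0^Tu_0^+\,dr=G(S)+\Ot(\ep^2),\qquad \int_0^Tu_\alpha^+\,dr=G(S)+H_\alpha(\xi)+\Ot(\ep^2)\quad(\alpha>0).
\]
Moreover, $u_0(r)=r_0-r+\Ot(\ep^2)$ for $6.5\ell\le r\le T$.
\end{lemma}
\begin{proof}
All equalities of expectations and integrals in this proof hold up to $\Ot(\ep^2)$. Let $Y_0$ be the time until the open stage ends. Let $Y_1$ and $Y_2$ be the times until the block of resource-2 stages begins and ends. The mean and the variance of $Y_0$, $Y_1$, $Y_2$ are both $1$, $\ell+1$, $6\ell+1$, respectively. We have
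\[
A_2=(r-Y_1)^+-(r-Y_2)^+,\qquad A_3=(r-Y_0)^+-A_2 .
\]
By Chernoff bounds, each of $Y_0+X_S$, $|Y_1-\ell|$, $|Y_2-6\ell|$ is at most $\ell/10$, except with probability $e^{-\Omega(\ell)}$. When these bounds hold, $(A_3-X_S)^+=(r-Y_0-X_S)^+-A_2$. Hence
\begin{equation}\label{e:u}
u_\alpha(r)=z-E(r-Y_0-X_S)^++(1-\alpha)E\big[(r-Y_1)^+-(r-Y_2)^+\big].
\end{equation}

Put $y=\ell+\xi=z+x_S-\ell$. Then \eqref{e:u} gives $u_0(r)=r_0-r$ for $r\ge6.5\ell$, and $u_\alpha(r)=y-\alpha(r-\ell-1)$ on $[2\ell,5.5\ell]$. For $\alpha>0$, the latter vanishes at $r_\alpha=\ell+1+y/\alpha$, which lies in that interval. Each $u_\alpha$ is nonincreasing, so $\int_0^Tu_\alpha^+=\int_0^{r_\alpha}u_\alpha$ for all three values of $\alpha$.

We integrate \eqref{e:u} term by term. Each variable $Y$ in it is concentrated either below $r_\alpha$ or above it. In the first case, $\int_0^{r_\alpha}E(r-Y)^+dr=\frac12[(r_\alpha-EY)^2+\operatorname{Var}Y]$, and in the second case the integral is zero. With
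\[
F=z(1+x_S)+\tfrac12\Big(z^2-1-\sum_{n\in S}p_n^2\Big),
\]
the first two terms of \eqref{e:u} integrate to $F-\frac12(r_\alpha-\ell-1-y)^2$. Therefore
\begin{align*}
\int_0^Tu_0^+&=F-\tfrac{25}2\ell^2+\tfrac12\big[(5\ell+y)^2+\ell+1\big]-\tfrac12\big[y^2+6\ell+1\big]=F+5\ell y-\tfrac52\ell,\\
\int_0^Tu_\alpha^+&=F-\frac{(1-\alpha)^2y^2}{2\alpha^2}+\frac{1-\alpha}2\Big[\frac{y^2}{\alpha^2}+\ell+1\Big]
=F+\frac{1-\alpha}{2\alpha}y^2+\frac{(1-\alpha)(\ell+1)}2 .
\end{align*}
The first line has the form $G(S)$, and the second exceeds it by $H_\alpha(\xi)$.
\end{proof}

We can now evaluate the open stage. The role of the filler is to let the scheduler use resource 3 there without changing $S$.

\begin{lemma}\label{l:open}
Suppose that the filler is unfinished and that $9\ell\le R\le T$. If the only unfinished probe has rate $\alpha\ep$, then
\[
\int_0^Rg\,dr=G(S)+H_\alpha(\xi)+\Ot(\ep).
\]
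If both probes are unfinished, then
\[
\int_0^Rg\,dr=G(S)+\ep\big(\tfrac18\xi^2-\ell'\xi+a_1\big)+\Ot(\ep^2),
\]
where $\ell'=\ell+(25\ell^2+5\ell)/16$, and $a_1=\Ot(1)$ is independent of $S$ and $R$.
\end{lemma}
\begin{proof}
An additional unfinished job can be ignored, and its presence does not lower the drift of any action in the open stage. So $-z\le\nabla_ng\le0$ for every item, filler, or probe $n$. The optimality equation is thus
\[
g+\partial_rg=\Big(u+\max_{n:L(n)=\{3\}}\lambda_n\nabla_ng+\max_{n:L(n)=\{2\}}\lambda_n\nabla_ng\Big)^+,\qquad g|_{r=0}=0 .
\]
The first maximum lies in $[-\ep^2z,0]$ because of the filler, and the second lies in $[-\ep z,0]$. Expanding the exponential distribution functions gives $u=u_\alpha+\Ot(\ep)$ with one probe, and $u=u_0-\frac\ep{16}EA_2^2+\Ot(\ep^2)$ with both.

Write $g_\alpha$ for $g$ with one probe and $g_0$ for $g$ with both. Let $\Gamma\phi(r)=\int_0^re^{-t}\phi(r-t)\,dt$. Solving the equation gives $g_\alpha=\Gamma u_\alpha^++\Ot(\ep)$ for all three values of $\alpha$. We also have
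\begin{equation}\label{e:conv}
\int_0^R\Gamma\phi\,dr=\int_0^R\phi(r)\big(1-e^{-(R-r)}\big)\,dr .
\end{equation}
Since $u_\alpha^+$ vanishes for $r\ge8\ell$, the first claim follows from Lemma \ref{l:int}.

With both probes, the second maximum equals
\[
\ep\max\big\{\tfrac12\Gamma(u_{1/4}^+-u_0^+),\ \tfrac14\Gamma(u_{1/2}^+-u_0^+)\big\}+\Ot(\ep^2).
\]
The second entry is the larger, because $u_{1/4}=\frac12(u_0+u_{1/2})$ and the positive part is convex. Hence
\[
g_0=\Gamma(u_0-\ep\beta)^++\Ot(\ep^2),\qquad \beta:=\tfrac1{16}EA_2^2+\tfrac14\Gamma(u_0^+-u_{1/2}^+),
\]
where $0\le\beta\le\Ot(1)$. The function $u_0$ is nonincreasing and equals $r_0-r+\Ot(\ep^2)$ near $r_0$. So $(u_0-\ep\beta)^+$ differs from $u_0^+-\ep\beta\mathbf 1\{r<r_0\}$ only on an interval of length $\Ot(\ep)$, and there by $\Ot(\ep)$. By \eqref{e:conv},
\[
\int_0^Rg_0\,dr=G(S)-\ep\int_0^{r_0}\beta\,dr+\Ot(\ep^2).
\]

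For $r\ge6.5\ell$, we have $EA_2^2=25\ell^2+5\ell+\Ot(\ep^2)$. So $\int_0^{r_0}EA_2^2\,dr$ is a constant plus $(25\ell^2+5\ell)\xi+\Ot(\ep^2)$. On $[6.5\ell,r_0]$, we have $u_0^+-u_{1/2}^+=r_0-r+\Ot(\ep^2)$. Using \eqref{e:conv} with $r_0$ in place of $R$, we get
\[
\int_0^{r_0}\Gamma(u_0^+-u_{1/2}^+)\,dr=-H_{1/2}(\xi)-1+\Ot(\ep^2).
\]
The second claim now follows from \eqref{e:tangent}.
\end{proof}

It remains to show that the best use of the prologue is to play the game.

\begin{lemma}\label{l:main}
$W(h)-W(0)=\ep^3h\,\pi_1(B)+\Ot(\ep^4)$.
\end{lemma}
\begin{proof}
The pause ends before the deadline with probability at most $\ep^2T$. So bonuses earned after it contribute $\Ot(\ep^4)$ to the reward. If the pause starts with time $R$ left, the time left when it ends has density $\ep^2+\Ot(\ep^4)$ on $[0,R]$. By Dynkin's formula for $f^0$, the expected reward of any policy is at most
\begin{equation}\label{e:total}
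f^0(\text{initial state})+\ep^2E\Big[\text{bonuses earned in the prologue}+\int_0^Rg\,dr\Big]+\Ot(\ep^4).
\end{equation}
Equality holds for a policy that works whenever it can in the prologue and attains $g$ afterwards. The first term does not depend on $h$. The following events are negligible: the prologue lasts longer than $\ell$, the filler is completed in it, or both probes are completed in it. Outside these events, Lemma \ref{l:open} applies.

We evaluate the expectation in \eqref{e:total} with a function $\Psi$. In the rest of the proof, drifts count only bonuses as rewards. Let $j$ and $j'$ be the numbers of item stages and probe stages that have not yet ended. Let $\bar p$ be the largest size, and put
\[
Z=\xi-j,\qquad v=j(\bar p+1).
\]
Let $\pi=\pi_{m+1-j}(\xi)$ during the prologue, and $\pi=0$ after it. If only the probe of rate $\alpha\ep$ is unfinished, let
\[
\Psi=G(S)+H_\alpha(Z)+\frac{1-\alpha}{2\alpha}v .
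\]
If both probes are unfinished, let
\[
\Psi=G(S)+\ep\Big[\tfrac18Z^2-\ell'Z+j'\big(\tfrac34Z^2-\ell Z\big)+h\pi+C\Big].
\]
Here $C$ depends only on the stage and equals $a_1$ after the prologue. Its increments are chosen below. We set $\Psi=0$ once the filler or both probes are completed. Completion of the filler adds only $\Ot(\ep^2)$ to a drift, and we omit this term.

While an item of size $p$ runs, $G(S)$ falls at mean rate $z+5\ell-p/2$. This cancels the item's bonus except for $\ep c(p)$. In an item stage, $Z$ jumps by $-p$ at rate $1/p$, and by $+1$ at rate 1. So a term $\kappa Z^2-\sigma Z$ contributes
\[
\kappa(p+1)\ \text{ if an item of size $p$ runs},\qquad \kappa(2Z+1)-\sigma\ \text{ if no item runs}.
\]
In all our cases, $\kappa\ge\frac12$, $\sigma\ge\kappa\ell$, and $Z\le s$. Thus the second expression is at most $-1$. We now consider three cases.

\emph{One probe is unfinished.} In an item stage, the drift is $\frac{1-\alpha}{2\alpha}(p-\bar p)+\Ot(\ep)$ if an item runs, and is negative otherwise. In a probe stage, it is $\Ot(\ep)$. So the drift is at most $\Ot(\ep)$, and is $\Ot(\ep)$ in absolute value if the largest size is used. Under any policy, the expected time spent in this case is $\Ot(\ep)$.

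\emph{Both probes are unfinished, in item stage $i$.} Apart from the increment of $C$, the drift under size $p$ is $\ep$ times
\[
c(p)+\kappa_i(p+1)+h\Big[\frac{\pi_i(\xi-p)-\pi_i(\xi)}p+\pi_{i+1}(\xi)-\pi_i(\xi)\Big].
\]
The function $c(p)+\kappa_i(p+1)$ equals a constant $\theta_i$ on the piece containing $P_i$. Its slope is at least $\frac34$ to the left of that piece and at most $-\frac34$ to the right. Hence $\theta_i\ge c(1)+2\kappa_i>0$, and a size outside $P_i$ loses at least $3\eta/8$. The term with $h$ cannot make up this loss, since it is at most $2h\le\eta^2/4$. Running no item gives at most $h-1<0$. By \eqref{e:game}, the maximum over all actions is exactly $\theta_i$. We let $C$ decrease by $\theta_i$ when the stage ends, so that the maximum drift is zero.

\emph{Both probes are unfinished, in probe stage $i$.} Apart from the increment of $C$, the end of the stage contributes
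\[
\ep\big[\ell Z-\tfrac34Z^2-h\mathbf 1\{i=m,\ Z=0\}\big].
\]
Completing the fast probe leaves $\alpha=\frac14$, and completing the slow probe leaves $\alpha=\frac12$. By \eqref{e:tangent}, running the fast or the slow probe contributes, respectively,
\[
\ep\big[\ell^2-\ell Z+\tfrac34(Z^2+v)\big]\qquad\text{or}\qquad \ep\big[\ell^2-\ell Z+\tfrac18(Z^2+v)+h\big],
\]
up to $\Ot(\ep^2)$. Both are positive, so idling is worse. The quantity $Z^2+v$ is zero if $i=m$ and $Z=0$, and is at least $\eta^2$ otherwise. So the larger contribution equals the first one plus $\ep h\mathbf 1\{i=m,\ Z=0\}$. We let $C$ decrease by $\ell^2+\frac34v$ when the stage ends, so that the maximum drift is $\Ot(\ep^2)$ in absolute value.

Thus the expected integral of the drift over the prologue is at most $\Ot(\ep^2)$ for every policy. The actions identified above make it $\Ot(\ep^2)$ in absolute value, and they never idle. They are available unless $s^2$ items are completed in the prologue. That event is negligible: the number of completions is dominated by a sum of $m$ independent geometric variables of mean 1, so its probability is at most $2^m(2/3)^{s^2}$.

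When the prologue ends, Lemma \ref{l:open} shows that $\Psi$ equals $\int_0^Rg\,dr$ up to $\Ot(\ep^2)$ if both probes are unfinished. With one probe, the error is $\Ot(\ep)$, but this case has probability $\Ot(\ep)$. By Dynkin's formula, the supremum of the expectation in \eqref{e:total} is the initial value of $\Psi$, up to $\Ot(\ep^2)$. Since $C$ does not depend on $h$, that value is $\ep h\pi_1(B)$ plus a number independent of $h$.
\end{proof}

\begin{theorem}\label{t:main}
$\FEAS(3)$ is PSPACE-complete under polynomial-time Turing reductions. Hardness holds even when all rates are at most 1 and $T\le2|N|$.
\end{theorem}
\begin{proof}
Membership is part of Theorem \ref{t:upper}. For hardness, take a game from Lemma \ref{l:game}, let $h=\eta^2/8$, and let $s$ be a large constant multiple of $m+\lceil\log_2(1/\eta)\rceil$. By Lemma \ref{l:main}, approximations of $W(h)$ and $W(0)$ within $\ep^4$ give $\pi_1(B)$ within $\Ot(\ep)/h\le4^{-m}/8$.

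We apply Lemma \ref{l:clock} with $M=3^TD(1+\Lambda T+T)$. Since $T=10s^4$, the resulting three-resource system has a description of polynomial length. It has more than $6\ell$ tasks, so $T\le2|N|$. Two of its rates are zero. Replacing them by $\zeta>0$ changes a value by at most $2\zeta T^2$ times the total weight, so a number $\zeta$ with polynomially many bits suffices. By Lemma \ref{l:value}, the required values can be computed in polynomial time with an oracle for $\FEAS(3)$.
\end{proof}

\section{Limits on Reduction Methods and Scheduling Policies}\label{s:lim}

We now return to the two tools of \cite{HS}, starting with the reduction method.

\begin{definition}
A \emph{reduction to one resource} receives a system and a tolerance $\delta$ in binary. It outputs a nonnegative rational matrix $\mathbf A$ and a single-resource system with rational data. The new system may have random arrivals, specified by a list of the possible sets of arriving jobs and their frequencies. The set $\{q\ge0:q\le\mathbf Aq^*\text{ for some feasible }q^*\}$ must be within Hausdorff distance $\delta$ of $\Q$.
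\end{definition}

The reduction in \cite{HS} has this form, with no error.

\begin{theorem}
Unless $\mathrm P=\mathrm{PSPACE}$, three-resource systems have no polynomial-time reduction to one resource.
\end{theorem}
\begin{proof}
For $w\ge0$, the maximum of $w\cdot q$ over the set above is the maximum of $(\mathbf A^{\mathsf T}w)\cdot q^*$ over feasible $q^*$. Apply the first part of the proof of Lemma \ref{l:value} to each set of arrivals. It shows that this maximum is an average of single-resource values, weighted by the listed frequencies. These values can be approximated in polynomial time by Theorem \ref{t:upper}. Taking $w_n=d_n/\lambda_n$, we could then approximate $V(d)$ for three resources in polynomial time. Lemma \ref{l:value} and Theorem \ref{t:main} complete the proof.
\end{proof}

Next, we consider policies. A \emph{controller} divides the frame into $2^b$ equal slots. It is a Boolean circuit that reads the current slot number and the current set of unfinished jobs, and outputs the set to process. Its size counts gates and inputs, and an invalid output means idling. With three resources and fixed tie-breaking, Largest Total Debt First follows in each frame a priority list of $O(|N|^3)$ sets. It therefore runs a controller of polynomial size.

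\begin{theorem}
Suppose that, for every three-resource system, every $\delta>0$, and every feasible $q$, timely-throughputs of at least $q-\delta\mathbf 1$ are achieved by a policy that runs one controller in each frame. Suppose that the sizes of these controllers are bounded by a fixed polynomial in the binary length of the system and $\delta$. Then PSPACE equals the counting hierarchy. This holds however the controllers are chosen from past frames.
\end{theorem}
\begin{proof}
By the martingale argument of Lemma \ref{l:value}, the best controller of the allowed size earns at least $V(d)-\delta\sum_nd_n/\lambda_n$ in one frame.

To evaluate a controller, refine its slots to an exponentially small length $\Delta$. The probability that some slot contains two completions is at most $\Lambda^2T\Delta$. Any other outcome is a list of at most $|N|$ pairs of a job and a slot. If the list is consistent with the controller, its probability is, up to a factor $e^{\pm|N|\Lambda\Delta}$,
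\[
\prod_{n\text{ in the list}}(\lambda_n\Delta)\cdot\exp\Big(-\Delta\sum_t\Lambda_t\Big),
\]
where $\Lambda_t$ is the total rate of the jobs running at the start of slot $t$. The sum over slots is computable with a \#P oracle. The expected reward is the expected sum of $d_n/\lambda_n$ over completed jobs. It is approximated by a sum over lists, which needs a second \#P oracle relative to the first. An NP oracle on top of these maximizes over controllers.

Thus $V(d)$ can be approximated within a fixed level of the counting hierarchy. By Theorem \ref{t:main}, PSPACE is contained in that hierarchy. The reverse inclusion always holds.
\end{proof}

\section{Conclusions}\label{s:end}

We have located the number of resources at which real-time SPNs become intractable to high precision. When each task generates a job in every frame and the tolerance is given in binary, feasibility can be tested in polynomial time with two resources, and the test is PSPACE-complete under Turing reductions with three. Under the stated complexity assumptions, neither efficient reductions to one resource nor optimal policies with small controllers extend to three resources. Whether three-resource feasibility can be tested in time polynomial in the input length and $1/\delta$ is not settled by our results.

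\end{document}
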